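\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\x}{\mathsf{x}}\newcommand{\Y}{\mathsf{Y}}\newcommand{\M}{\mathsf{M}}
\newcommand{\G}{\mathsf{G}}\newcommand{\A}{\mathsf{A}}\newcommand{\I}{\mathsf{I}}
\newcommand{\R}{\mathbb{R}}\newcommand{\PP}{\mathbb{P}}\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\re}{Re}
\theoremstyle{plain}\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large\sc Estimation of the Number of Spikes,\\ of Arbitrary Strengths, from Ratios of Gaps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.} Ratios of consecutive eigenvalue gaps allow one to count spikes without knowing the noise level. The resulting test, due to Onatski, is calibrated as if all spikes were well above the detection threshold. We prove that this calibration is valid for all spikes, whether strong, equal, critical or buried in the noise. For white complex Gaussian noise the result is exact in every dimension: under any signal of rank at most $k$, the eigenvalues after the $k$th are, in a suitable coupling, a concave function of those of a smaller white Wishart matrix. For Gaussian noise of unknown covariance, the size of the test, maximized over all signals, converges to the nominal level. Real data are covered through the pairing of observations on which Onatski's test is based.

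\section{Introduction}

Array processing, psychometrics and econometrics share a model in which a few sources are observed through many noisy coordinates:
\begin{equation}\label{model}
\x(t)=\A f(t)+e(t).
\end{equation}
Here $\A$ is a $p\times q_0$ matrix, $f(t)$ is the vector of sources, and the noise vectors $e(t)\sim\mathcal N(0,\Psi)$ are independent of each other and of the sources. The case $\Psi=\sigma^2\I_p$ is the spiked model of \cite{Joh}, and a general $\Psi$ gives an approximate factor model. One wants to infer the number of spikes $q_0$ when $p$ is comparable to the sample size.

Passemier \& Yao \cite{PY} compare the gaps between consecutive sample eigenvalues with a threshold, and prove consistency when all spikes, equal or not, are above the phase transition of \cite{BBP}. Their threshold requires the noise level and a constant tuned on pure noise. They stress that nothing links the false alarm rate obtained in this way to the probability of overestimation once spikes are present. Onatski \cite{Ona08,Ona09} removes the noise level, and even the noise covariance, by dividing each gap by the next one. His critical values also come from pure noise, so the same question arises: can spikes create a spurious elbow among the eigenvalues that follow them?

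The known answers exclude the spikes that make counting difficult. In \cite{Ona08,Ona09} the strengths diverge with the dimension. Later work \cite{BKYY,DY} allows bounded strengths and non-Gaussian noise, but identifies the null law of the test only if every spike is above the transition by a margin. Near the transition the limit depends on the unknown strengths \cite{BBP,BV}. Inference on a strength in this regime is developed in \cite{BGS}, and a bootstrap for the spectral edge in \cite{DHX}. In finite samples, the conditional tests of \cite{CTT} are exact for a known noise level and a data-dependent null hypothesis. Critical values from a white Wishart matrix of reduced dimensions have long been used for other statistics \cite{Sch,FP}. To our knowledge, no earlier result controls the level of Onatski's test under the hypothesis ``at most $k$ spikes'' alone.

The aim of this work is to provide such a control. A ratio of gaps is monotone neither in the eigenvalues nor in the gaps, so interlacing does not suffice, nor does the gap monotonicity found by Tsai \cite{Tsai} for Dyson's Brownian motion. We prove a second-order comparison, a multivariate analogue of van Zwet's convex transform order \cite{vZ}. The main new tool is a class of matrix functions, defined by a third-order inequality, that is preserved by the heat equation. We combine it with two existing ideas: conditioning non-colliding paths on the highest ones \cite{CH}, and transporting a measure along the heat flow \cite{KM}.

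Section~\ref{results} states the results. Section~\ref{calib} deduces a calibration of the estimator, and Section~\ref{comp} compares it with the method of \cite{PY}. After some concluding remarks, the proofs are given in the appendices.

\section{Main results}\label{results}

We observe the $p\times n$ matrix
\begin{equation}\label{data}
\Y=\M+\Psi^{1/2}\G ,
\end{equation}
where $\Psi$ is positive definite, $\G$ has independent standard complex Gaussian entries, and $\M$ is independent of $\G$. Only the rank of $\M$ is restricted, so the sources may be deterministic, non-Gaussian or serially dependent. Complex array data are of this form. Given $2n$ real observations from \eqref{model}, we follow \cite{Ona08,Ona09} and take $(\x_j+i\x_{n+j})/\sqrt2$ as the $j$th column of $\Y$. Then \eqref{data} holds with $\rank\M\le q_0$.

Let $r=\min(p,n)$, let $\lambda_1>\dots>\lambda_r$ be the nonzero eigenvalues of $\Y\Y^*/n$, and put $\lambda_{r+1}=0$ and $\delta_j=\lambda_j-\lambda_{j+1}$.

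\subsection{Previous work: strong spikes}
Fix a preliminary bound $s\le r-2$ on the number of spikes. Onatski's test rejects the hypothesis of $k$ spikes, $0\le k<s$, when
\[
R_k=\max_{k<j\le s}\frac{\delta_j}{\delta_{j+1}}
\]
exceeds a critical value $c_k$. The associated estimator is
\[
\hat q=\min\{k<s: R_k\le c_k\},\qquad \min\emptyset=s .
\]
Let $a_1>a_2>\cdots$ be the Airy point process, that is, the edge limit of the Gaussian unitary ensemble. With exactly $k$ sufficiently strong spikes, $R_k$ converges in law \cite{Ona08,Ona09} to
\[
R_k^\infty=\max_{j\le s-k}\frac{a_j-a_{j+1}}{a_{j+1}-a_{j+2}} .
\]

\subsection{Arbitrary spikes in white noise}
Let $\tilde\G$ be a standard Gaussian matrix of size $(p-k)\times(n-k)$. Define the gaps $\tilde\delta_1,\dots,\tilde\delta_{r-k}$ of $\sigma^2\tilde\G\tilde\G^*/n$ as above, and put $\tilde R_k=\max_{j\le s-k}\tilde\delta_j/\tilde\delta_{j+1}$.

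\begin{theorem}\label{finite}
Let $\Psi=\sigma^2\I_p$ and $\rank\M\le k<r$. The two spectra can be realized on one probability space so that, almost surely,
\begin{equation}\label{chain}
\frac{\tilde\delta_1}{\delta_{k+1}}\ge\frac{\tilde\delta_2}{\delta_{k+2}}\ge\dots\ge\frac{\tilde\delta_{r-k}}{\delta_{r}}\ge1 .
\end{equation}
Moreover, for $k<s$ and every $c$,
\begin{equation}\label{size}
\sup_{\rank\M\le k}\PP(R_k>c)=\PP(\tilde R_k>c).
\end{equation}
\end{theorem}

Thus the last $r-k$ eigenvalues are the image of a white spectrum under a random concave contraction fixing $0$. In particular $\delta_{k+j}/\delta_{k+j+1}\le\tilde\delta_j/\tilde\delta_{j+1}$ for all $j$ simultaneously. No asymptotics is involved, and $k$ may be of the same order as $r$.

\subsection{Arbitrary spikes in noise of unknown covariance}
Let $\psi_1\ge\dots\ge\psi_p$ be the eigenvalues of $\Psi$, and define $\xi\in(0,1/\psi_1)$ by
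\[
\frac1n\sum_{j=1}^p\Big(\frac{\xi\psi_j}{1-\xi\psi_j}\Big)^2=1 .
\]
We let $n\to\infty$ under the usual regularity condition \cite{EK,Ona08}, which prevents the noise from having spikes of its own.

\begin{assumption}\label{reg}
There is $\varepsilon>0$ such that $p\le n/\varepsilon$ and $\xi\psi_1\le1-\varepsilon$ for all $n$.
\end{assumption}

Let $\tau_1\ge\dots\ge\tau_p$ be the eigenvalues of $\M\M^*/n+\Psi$. The phase transition is at $\tau=1/\xi$. Choose any $\varepsilon_n\to0$ with $n^{1/3}\varepsilon_n\to\infty$, and put
\[
q_-=\#\{j:\xi\tau_j\ge1+\varepsilon_n\},\qquad q_+=\#\{j:\xi\tau_j\ge1-\varepsilon_n\}.
\]
By Weyl's inequality, $q_+\le\rank\M$ for large $n$.

\begin{theorem}\label{asym}
Let Assumption~\ref{reg} hold, let $s$ be fixed, and let the critical values satisfy $\PP(R_k^\infty>c_k)\to\gamma\in(0,1)$ for all $k<s$. Then, for every $k<s$,
\[
\lim_{n\to\infty}\ \sup_{\rank\M\le k}\PP(R_k>c_k)=\gamma .
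\]
Moreover,
\[
\liminf_{n\to\infty}\ \inf_{\rank\M\le s}\PP(q_-\le\hat q\le q_+)\ge1-\gamma .
\]
\end{theorem}

Any number of the spikes may lie in the critical window. If none does, then $q_-=q_+$, and $\hat q$ equals the number of supercritical spikes with asymptotic probability at least $1-\gamma$, whatever their multiplicities.

For real data used without pairing we have the following partial result.

\begin{proposition}\label{real}
If $\M$, $\G$ and $\tilde\G$ are real, the coupling \eqref{chain} exists whenever $\Psi=\sigma^2\I_p$ and $\rank\M\le\min(k,1)$.
\end{proposition}

\section{On the choice of the critical values}\label{calib}

Take for $c_k$ the upper $\gamma$-quantile of $\tilde R_k$. It depends only on $(p-k,n-k,s-k,\gamma)$ and can be simulated before seeing the data. For white noise and $q_0<s$ we then have
\[
\sup_{\sigma>0,\ \rank\M\le q_0}\PP(\hat q>q_0)=\gamma .
\]
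Indeed, $\hat q>q_0$ implies $R_{q_0}>c_{q_0}$, so \eqref{size} gives the upper bound. Conversely, the supremum in \eqref{size} is approached by sending $q_0$ spikes to infinity (see Appendix~A), and then $R_k\ge\delta_{q_0}/\delta_{q_0+1}\to\infty$ for all $k<q_0$. Hence $\hat q$ is a lower confidence bound for $q_0$ with exact level $1-\gamma$.

The same critical values serve when the noise is not white. Assumption~\ref{reg} forces $\varepsilon^2\le p/n\le1/\varepsilon$, so $\tilde R_k$ converges in law to $R_k^\infty$. This limit has no atoms, and therefore $\PP(R_k^\infty>c_k)\to\gamma$.

\section{Method of Passemier \& Yao and comparison}\label{comp}

The estimator of \cite{PY} stops at the first $j$ with $\delta_{j+1}<d_n$. It overestimates only if $\delta_{q_0+1}\ge d_n$. By \eqref{chain}, for complex data or for real data with one spike, this has probability at most $\PP(\tilde\delta_1\ge d_n)$, computed with $k=q_0$. So the false alarm rate does bound the overestimation rate, once $q_0$ rows and $q_0$ columns are removed from the noise matrix. The same holds for their variant with two consecutive gaps.

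The two methods treat equal spikes differently. A rule that stops at the first small gap must separate the gaps between equal spikes, of order $n^{-1/2}$, from the noise gaps, of order $n^{-2/3}$. The estimator $\hat q$ only needs the gap after the last supercritical spike to be large. On real data, however, pairing halves the sample size, which multiplies the smallest detectable spike strength in white noise by $\sqrt2$.

\section{Concluding remarks}

Infinitely strong spikes are least favourable for the ratio-of-gaps test. This holds exactly in white noise and asymptotically in noise of unknown covariance, so the test needs no assumption on the strengths. Our proofs require noise that is Gaussian and independent over time. We also have not proved \eqref{chain} for unpaired real data with two or more spikes, where the description by non-colliding paths is not available.

\appendix
\section{Proof of Theorem~\ref{finite}}

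By scaling and transposition we may assume $\sigma=1$ and $\nu:=n-p\ge0$. Put $m=p-k$. We use the following result of K\"onig and O'Connell \cite{KO}.

\begin{proposition}\label{KO}
Consider a complex Brownian matrix of size $d\times(d+\nu)$, started with distinct positive singular values. The law of its singular values on $[0,1]$ is that of $d$ independent Bessel processes $X_i$ of dimension $2(\nu+1)$, run on the same time scale as the entries, weighted by
\[
\mathbf 1\{X_1(t)>\dots>X_d(t)\text{ for all }t\le1\}\prod_{i<j}\frac{X_i(1)^2-X_j(1)^2}{X_i(0)^2-X_j(0)^2}.
\]
\end{proposition}

We also use a standard fact \cite[Proposition 8.1.8]{AGS}: a weakly continuous family of probability measures that solves the continuity equation, for a smooth velocity field of at most linear growth, is transported by the flow of that field.

\subsection*{An order on spectra}
Let $\mathbb W=\{x_1>\dots>x_m>0\}$. Points and velocities in $\R^m$ are extended by an $(m+1)$th coordinate equal to $0$. For $x,x'\in\overline{\mathbb W}$ with gaps $d_i=x_i-x_{i+1}$ and $d_i'=x_i'-x_{i+1}'$, write $x\preceq x'$ if
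\[
d_i'd_{i+1}\ge d_{i+1}'d_i\quad(i<m),\qquad d_m'\ge d_m .
\]
On $\mathbb W$ this means that $x_i'=\phi(x_i)$ for a convex piecewise linear $\phi$ with $\phi(0)=0$ and $\phi'\ge1$. The map $\lambda\mapsto\phi(\sqrt\lambda)^2$ is then also convex with slope at least $1$, because its derivative at $x^2$ is $\phi'(x)\phi(x)/x$. So it suffices to prove the analogue of \eqref{chain} for singular values.

For probability laws, write $\mu\preceq\mu'$ if some coupling satisfies $x\preceq x'$. The relation is closed, so it passes to weak limits of both laws. Let $\mathbb G$ be the law of the singular values of a standard complex Gaussian $m\times(m+\nu)$ matrix. The set $\{\mu:\mu\preceq\mathbb G\}$ is convex and weakly closed, hence stable under mixtures. We must show that it contains the law of the last $m$ singular values of $\Y$.

Call $v\in\R^m$ {\em convex at} $x\in\mathbb W$ if the slopes $(v_i-v_{i+1})/(x_i-x_{i+1})$, $1\le i\le m$, are nonnegative and nonincreasing in $i$. When $v=\dot x$, these slopes are the derivatives of $\log d_i$. Therefore
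\begin{equation}\label{flow}
\text{if $\dot x(t)$ is convex at $x(t)$ for all $t$, then $x(t)\preceq x(t')$ for $t\le t'$.}
\end{equation}
The gaps do not decrease, so such a path cannot leave $\mathbb W$.

\subsection*{A class preserved by the heat equation}
If $g$ is a function on $\mathbb C^{m\times(m+\nu)}$ depending only on the singular values, write $g(x)$ for its value at $[\diag(x),0]$, $x\in\R^m$. This function of $x$ is symmetric and even in each variable. Let $\mathcal C$ be the class of positive, log-concave Schwartz functions $g$ of this kind for which $-\nabla g(x)$ is convex at $x$ for every $x\in\mathbb W$. It is stable under products and dilations. It contains
\begin{equation}\label{basic}
\exp\Big(-\sum_i\chi(x_i^2)\Big)
\end{equation}
for every nonconstant polynomial $\chi$ with nonnegative coefficients.

\begin{lemma}\label{cone}
The class $\mathcal C$ is stable under convolution with centered isotropic Gaussian densities.
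\end{lemma}

\begin{proof}
Let $u(t,\cdot)$, $0\le t\le t_0$, solve the heat equation with initial value $g\in\mathcal C$. It is positive and Schwartz, and log-concave by Pr\'ekopa's theorem. Put $v=-\nabla_xu$. As $u$ is even and log-concave in $x_m$, we have $v_m\ge0$ on $\mathbb W$. It remains to order the slopes, so assume $m\ge2$.

For a three-element set $S\subset\{1,\dots,m+1\}$, let $[\cdot,\cdot,\cdot]$ denote the determinant of three vectors restricted to $S$. Put
\[
\Delta_S=[x^2,x,1]=\prod_{a<c,\ a,c\in S}(x_a-x_c),\qquad T_S=[v,x,1]/\Delta_S .
\]
Thus $T_S$ is a second divided difference of $v$. Its numerator vanishes on each hyperplane where $\Delta_S$ does, so $T_S$ extends to a smooth bounded function on $[0,t_0]\times\R^m$. On $\mathbb W$, every $T_S$ is a convex combination of those with $S$ consecutive. We know that all $T_S\ge0$ on $[0,\infty)^m$ at $t=0$, and we must prove this for $t>0$.

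\smallskip
\noindent\emph{Step 1: the equation for $T_S$.} Let $x\in\mathbb W$ and let $S$ be consecutive. Consider the nodes $y\in\{0,\pm x_1,\dots,\pm x_m\}$, with weights $w_0=2\nu$ and $w_{\pm x_j}=2$, and values $v(0)=0$ and $v(\pm x_j)=\pm v_j$. The radial part of the Laplacian is
\[
L=\sum_{a\le m}(\partial_a^2+b_a\partial_a),\qquad b_a=\sum_{y\ne x_a}\frac{w_y}{x_a-y}.
\]
Differentiating $\partial_tu=Lu$ gives
\[
(\partial_t-L)v_a=Q_a:=\sum_{y\ne x_a}w_y\frac{v(y)-v_a}{(x_a-y)^2}.
\]
For $a=m+1$ the same formulas give $b_a=Q_a=0$, by symmetry.

When $L$ is applied to $[v,x,1]$, the terms with one derivative on $v$ and one on $x$ cancel, because $\partial_av_c=\partial_cv_a$. Dropping the index $S$ from $T$ and $\Delta$, and putting $L_S=L+2\nabla\log\Delta\cdot\nabla$, we obtain
\begin{equation}\label{raw}
(\partial_t-L_S)T=\frac{[Q,x,1]-[v,b,1]}{\Delta}+T\sum_{a\in S}b_a\partial_a\log\Delta+\frac{T}{\Delta}\sum_{a\le m}\partial_a^2\Delta .
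\end{equation}

We evaluate the first two terms node by node. Let $x_S=\{x_a:a\in S\}$ and $P(y)=\prod_{a\in S}(y-x_a)$, and let $\pi$ be the quadratic polynomial interpolating $v$ on $x_S$. With $d_a=x_a-y$, we have $v_a=\pi(y)+\pi'(y)d_a+Td_a^2$ on $S$. The terms containing $\pi'(y)$ cancel by antisymmetry of the determinant.

If $y\notin x_S$, the terms containing $T$ also cancel, since
\[
\frac{[d^2,d^{-1},1]}{\Delta}=-\sum_{a<c}\frac1{d_ad_c}=\sum_{a\in S}\frac{\partial_a\log\Delta}{d_a}.
\]
What remains is $w_y(v(y)-\pi(y))\kappa(y)$, where $\kappa(y)=[d^{-2},x,1]/\Delta=P'(y)/P(y)^2$.

If $y\in x_S$, the entries indexed by $y$ itself are absent. Calling $d_1,d_2$ the two nonzero differences, the contribution is
\[
w_yT\Big\{\frac1{d_1d_2}-\frac{d_1^2+d_1d_2+d_2^2}{d_1^2d_2^2}+\Big(\frac1{d_1^2}+\frac1{d_2^2}-\frac1{d_1d_2}\Big)\Big\}=-\frac{w_yT}{P'(y)} .
\]
Now $\sum_{y\in x_S}1/P'(y)=0$. The last term of \eqref{raw} is $0$ if $m+1\notin S$, and $-2T/(x_{m-1}x_m)$ otherwise. Altogether,
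\begin{equation}\label{eqT}
(\partial_t-L_S)T=\sum_{y\notin x_S}w_y\kappa(y)\big(v(y)-\pi(y)\big)-\mathbf 1_{\{m+1\in S\}}\frac{2\nu T}{x_{m-1}x_m}.
\end{equation}

\smallskip
\noindent\emph{Step 2: the right side of \eqref{eqT} is nonnegative wherever $T_S=\min_{S'}T_{S'}<0$.} Put $e=v-\pi$. On the nonnegative nodes, $e$ has nonnegative second divided differences and vanishes at three consecutive nodes. Hence $e\ge0$ there, and in particular $\pi(0)\le0$. For a positive node $y$,
\[
e(y)+e(-y)=-2\pi(0)-2Ty^2\ge0 .
\]
If $y\in x_S$, this says that $e(-y)\ge0$. Every node outside $x_S$ lies outside the convex hull of $x_S$, where $\kappa(y)=|P(y)|^{-1}\sum_{a\in S}|y-x_a|^{-1}>0$. So for a positive node $y\notin x_S$ we have $\kappa(y)\ge\kappa(-y)$, and
\[
\kappa(y)e(y)+\kappa(-y)e(-y)\ge\big(\kappa(y)-\kappa(-y)\big)e(y)\ge0 .
\]
The node $0$ and the last term of \eqref{eqT} also contribute nonnegative amounts.

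\smallskip
\noindent\emph{Step 3: maximum principle.} For $x\in[0,\infty)^m$ with decreasing rearrangement $(x_{(i)})$, let $N(x)=\sum_i(m+1-i)x_{(i)}$. On $\mathbb W$, the drift of $L_S$ is a nonnegative combination of the coordinate vectors $\mathbf e_i$ and of the vectors $\mathbf e_i\pm\mathbf e_j$, $i<j$. Hence $L_SN\ge0$. Also $L_S|x|^2$ is constant, by homogeneity. Choose $C$ larger than this constant and than $\sup(N(x)-|x|^2)$. For $\eta>0$ put
\[
U(t,x)=\max_S\big(-T_S(t,x)\big)+\eta\big(N(x)-|x|^2-C-Ct\big).
\]
Suppose that $\sup U>0$ on $[0,t_0]\times[0,\infty)^m$. The supremum is attained at some $(t,x)$ with $t>0$, and a maximizing $S$ has $T_S<0$ there. We first exclude the boundary cases.

Suppose $x_a=0$ for some $a\le m$. If $a\in S$ and $m+1\notin S$, replace $a$ by $m+1$; this does not change $T_S$ on the hyperplane $x_a=0$. If $a\notin S$, then $T_S$ is even in $x_a$ and $\partial_aT_S=0$. If $S=\{a,c,m+1\}$, then $(x_c-x_a)T_S=v_c/x_c-v_a/x_a$ is even in $x_a$, so $x_c\partial_aT_S=T_S<0$. In all cases $\partial_aT_S\le0$. Increasing $x_a$ raises $N$ at rate at least $1$ and leaves $|x|^2$ unchanged to first order. So $U$ increases, which is impossible.

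Suppose $x_a=x_c>0$ with $a\ne c$. In both directions $\pm(\mathbf e_a-\mathbf e_c)$, $N$ increases at rate at least $1$ and $|x|^2$ is stationary. In one of them the derivative of $-T_S$ is nonnegative. Again $U$ increases.

By symmetry we may therefore assume that $x\in\mathbb W$ and that $S$ is consecutive. The smooth function $-T_S+\eta(N-|x|^2-Ct)$ has a maximum at $(t,x)$, so $\partial_t-L_S$ applied to it is nonnegative there. By Step 2 and the choice of $C$ it is negative. This contradiction shows that $U\le0$. Letting $\eta\to0$ ends the proof.
\end{proof}

\begin{lemma}\label{transport}
If a random matrix has density $h\in\mathcal C$ with respect to the standard Gaussian law, then the law $\mu$ of its singular values satisfies $\mu\preceq\mathbb G$.
\end{lemma}

\begin{proof}
We use the transport of \cite{KM}. By Lemma~\ref{cone}, $h_t(Z)=\E h(e^{-t}Z+\sqrt{1-e^{-2t}}\,\tilde\G)$ belongs to $\mathcal C$. The laws with Gaussian densities $h_t$ solve the continuity equation with velocity $-\frac12\nabla\log h_t$. For $t\ge t_1>0$ this field is uniformly Lipschitz: the Hessian of $\log h_t$ is nonpositive by log-concavity, and bounded below because $h_t$ is a dilated Gaussian convolution. Its flow keeps the singular vectors fixed and moves the singular values with velocity $-\nabla h_t(x)/(2h_t(x))$, which is convex at $x$. By \eqref{flow}, the laws of the singular values satisfy $\mu_{t_1}\preceq\mu_{t_2}$ for $t_1\le t_2$. Let $t_1\to0$ and $t_2\to\infty$.
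\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
Assume $k\ge1$. By stability under mixtures and weak limits, we may take $\M$ deterministic, with nonzero singular values $\theta_1>\dots>\theta_k>0$. Let $B(t)$ be the singular values of a $k\times(k+\nu)$ Brownian matrix started at $\theta$. Let $W(t)$ be an independent $m\times(m+\nu)$ Brownian matrix started at $0$, with singular values $X(t)$. All entries have unit variance at time $1$. Put $D(b,x)=\prod_{j\le k,\,i\le m}(b_j^2-x_i^2)$. We claim that the law $\mu$ of the last $m$ singular values of $\Y$ satisfies, for bounded continuous $F$,
\begin{equation}\label{gibbs}
\int F\,d\mu=\E\Big[F(X(1))\frac{D(B(1),X(1))}{D(\theta,0)}\mathbf 1\{X_1(t)\le B_k(t)\text{ for all }t\le1\}\Big].
\end{equation}

First replace the $m$ zero singular values of $\M$ by a small $y\in\mathbb W$, and start $W$ at $[\diag(y),0]$. Proposition~\ref{KO} with $d=p$, $k$ and $m$ gives the corresponding identity, with denominator $D(\theta,y)$ and a strict inequality. Indeed the Bessel dimension is the same in the three cases, and the weight factorizes. Now let $y\to0$. Given $B$, the variable $\sup_t\|W(t)\|/B_k(t)$ is a norm of a centered Gaussian path. Its distribution function is positive and log-concave on $(0,\infty)$, hence continuous. So the indicators converge almost surely. On the event in question, $0\le D\le B_1(1)^{2km}$, and dominated convergence gives \eqref{gibbs}.

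Thus $\mu$ is a mixture, over $B$, of the laws of $X(1)$ under the normalized weights
\[
\prod_{i,j}\Big(1-\frac{X_i(1)^2}{B_j(1)^2}\Big)_+\ \mathbf 1\{X_1(t)\le B_k(t)\text{ for all }t\le1\}.
\]
Fix $B$. By monotone convergence, it is enough to impose the constraint at finitely many times. Next, for almost every $x\in\mathbb W$,
\[
\mathbf 1\{x_1\le b\}=\lim_{l\to\infty}e^{-\sum_i(x_i/b)^{2l}},\qquad
\prod_i\Big(1-\frac{x_i^2}{b^2}\Big)_+=\lim_{l\to\infty}e^{-\sum_i\sum_{j\le l}(x_i/b)^{2j}/j},
\]
and the approximating functions have the form \eqref{basic}. By bounded convergence, it is enough to treat weights $\prod_{j\le l}g_j(W(t_j))$ with $g_j\in\mathcal C$ and $0<t_1<\dots<t_l=1$.

Under such a weight, $W(1)$ has Gaussian density proportional to
\[
h(Z)=\E\Big[\prod_jg_j(W(t_j))\,\Big|\,W(1)=Z\Big].
\]
Given the later values, $W(t_j)$ is $(t_j/t_{j+1})W(t_{j+1})$ plus isotropic Gaussian noise. So $h$ is obtained from $g_1$ by successive Gaussian convolutions, dilations and multiplications by the $g_j$. Lemma~\ref{cone} gives $h\in\mathcal C$, and Lemma~\ref{transport} applies. Hence $\mu\preceq\mathbb G$, which proves \eqref{chain} and the upper bound in \eqref{size}.

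For the lower bound take $\M=\diag(\alpha\I_k,0)$ with $\alpha\to\infty$. Multiplying $\Y$ on both sides by matrices $\I+O(1/\alpha)$ reduces it to $\diag(\Y_{11},\,\G_{22}-\G_{21}\Y_{11}^{-1}\G_{12})$. So its first $k$ singular values tend to infinity, and the others tend to those of $\G_{22}$. Therefore $R_k$ converges in law to $\tilde R_k$, which has no atoms.
\end{proof}

\section{Proof of Theorem~\ref{asym}}

We show that every possible limit of the top eigenvalues also arises in white noise, where Theorem~\ref{finite} applies. We start from the following formula, proved in \cite{BBP} for $p\le n$ and in \cite{Ona08} for $p>n$.

\begin{proposition}\label{kernel}
Let $\Y$ have independent centered complex Gaussian columns whose covariance has eigenvalues $\tau_j>0$. The nonzero eigenvalues of $\Y\Y^*/n$ form a determinantal process with kernel
\[
\frac n{(2\pi i)^2}\oint_\Gamma dz\oint_\Theta dw\,\frac{e^{-nxz+nyw}}{w-z}\frac{z^n}{w^n}\prod_j\frac{1-w\tau_j}{1-z\tau_j}.
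\]
Both contours are counterclockwise, $\Theta$ encloses $0$, and $\Gamma$ encloses all $1/\tau_j$ and lies strictly to the right of $\Theta$.
\end{proposition}

By scaling assume $\psi_1=1$. Then $c\le\xi\le1-\varepsilon$. Here and below $c$ and $C$ denote positive constants independent of $n$. Define a probability measure $\mu$ on $[0,1]$ and constants $b,\beta\in[c,C]$ by
\[
\mu=\frac1n\sum_j\Big(\frac{\xi\psi_j}{1-\xi\psi_j}\Big)^2\delta_{\psi_j},\qquad
b=\frac1n\sum_j\frac{\psi_j}{(1-\xi\psi_j)^2},\qquad
\beta^3=\frac1{\xi^3}\int\frac{\mu(dt)}{1-\xi t}.
\]
Put $\hat\lambda_j=n^{2/3}(\lambda_j-b)/\beta$ and $\omega_j=\beta n^{1/3}(1/\tau_j-\xi)$.

\begin{lemma}\label{edge}
Let $\M$ be deterministic of rank at most $s$. Suppose that $\omega_1,\dots,\omega_s$ converge in $[-\infty,\infty]$, with exactly $\ell$ limits equal to $-\infty$. Then $\hat\lambda_j\to+\infty$ in probability for $j\le\ell$. The finite-dimensional distributions of $(\hat\lambda_{\ell+j})_{j\ge1}$ converge to absolutely continuous laws that depend only on the finite limits of the $\omega_j$. If there are no finite limits, these are the laws of the Airy point process.
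\end{lemma}

\begin{proof}
In Steps 1--3 we treat instead Gaussian columns with covariance $\A\A^*+\Psi$, where $\A$ is $p\times s$, and $\tau_j$ denotes the eigenvalues of that covariance. We follow the steepest descent method of \cite{BBP,EK}.

\smallskip
\noindent\emph{Step 1: estimates.} Put
\[
\varphi(z)=-bz+\log z-\frac1n\sum_j\log(1-z\psi_j),\qquad J(z)=\frac{\prod_j(1-z\psi_j)}{\prod_{j>s}(1-z\tau_j)} .
\]
The definitions of $\xi$ and $b$ say that $z\varphi'(z)$ has a double zero at $\xi$. Hence
\begin{equation}\label{phase}
\varphi'(z)=\frac{(z-\xi)^2}{\xi^2z}\int\frac{\mu(dt)}{1-zt}.
\end{equation}
Write $z=\xi+\zeta/(\beta n^{1/3})$ and $w=\xi+\eta/(\beta n^{1/3})$, and put $\Phi(\zeta)=e^{n(\varphi(z)-\varphi(\xi))}J(z)/J(\xi)$. Up to conjugation, the kernel of the points $\hat\lambda_j$ is
\begin{equation}\label{Kn}
K_n(x,y)=\frac1{(2\pi i)^2}\oint d\zeta\oint d\eta\,\frac{\Phi(\zeta)}{\Phi(\eta)}\,\frac{e^{-x\zeta+y\eta}}{\eta-\zeta}\prod_{j\le s}\frac{\omega_j-\eta}{\omega_j-\zeta}.
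\end{equation}

Since $\tau_j\ge\psi_j\ge\tau_{j+s}$, we have $J'/J=-\int_0^1\kappa(t)(1-zt)^{-2}dt$ with $0\le\kappa\le s$. On the sector $|\arg(z-\xi)|\ge\pi/4$ we have $|1-zt|\ge(1-\xi t)/\sqrt2\ge c$. So $J(z)/J(\xi)=\exp O(n^{-1/3}|\zeta|)$ there, and by \eqref{phase}, $\Phi(\zeta)\to e^{\zeta^3/3}$ locally uniformly.

Fix $L$ larger than $1$ plus the absolute value of every finite limit of an $\omega_j$, and at least $1$. Let $\Gamma_1$ consist of the rays $\arg\zeta=\pm\pi/4$, $|\zeta|\ge1$, joined by two segments to $\zeta=-L$. Let $\Theta_1$ be the circle $|w|=\rho$ through $\eta=-2L$.

On the ray $z=\xi+ue^{i\pi/4}$ we have $\arg z\in[0,\pi/4)$ and $-\arg(1-zt)\in[0,3\pi/4)$. So $e^{3i\pi/4}/(z(1-zt))$ has negative real part. By \eqref{phase} and compactness, $\partial_u\re\varphi\le-cu^2$ on any bounded range of $u$. For large $u$, the definition of $\varphi$ gives $\re\varphi(z)-\varphi(\xi)\le-bu/\sqrt2+\log(1+u/\xi)+C$. Hence, for large $n$,
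\begin{equation}\label{ray}
|\Phi(\zeta)|\le C\exp\big(-c\min(|\zeta|^3,n^{2/3}|\zeta|)\big)\quad\text{on }\Gamma_1 .
\end{equation}
Along $\Theta_1$, the derivative of $\re\varphi(w)$ with respect to $\re w$ is
\[
\frac1n\sum_j\psi_j\Big(\frac1{|1-w\psi_j|^2}-\frac1{(1-\xi\psi_j)^2}\Big)\le-\frac{2(\xi-\rho)}n\sum_j\psi_j^2\le-cn^{-1/3}.
\]
As $\rho-\re w=|w-\rho|^2/(2\rho)$, it follows that
\begin{equation}\label{circle}
|1/\Phi(\eta)|\le Ce^{-c|\eta|^2}\quad\text{on }\Theta_1 .
\end{equation}
Finally, all $\omega_j$ stay at distance at least $c$ from $\Gamma_1$. Each factor $(\omega_j-\eta)/(\omega_j-\zeta)$ is therefore bounded by $1+C|\zeta-\eta|$, and it tends to $1$ if $|\omega_j|\to\infty$.

\smallskip
\noindent\emph{Step 2: removing the supercritical spikes.} In an eigenbasis of the covariance, delete the first $\ell$ rows of $\Y$. This removes the factors $j\le\ell$ from \eqref{Kn}, and the contours can be moved to $\Gamma_1$ and $\Theta_1$. By \eqref{ray}, \eqref{circle} and dominated convergence, the kernel converges to the same integral with $\Phi(\zeta)=e^{\zeta^3/3}$, with $\eta$ on the line $\re\eta=-2L$, and with only the finite limits of the $\omega_j$ in the product. An empty product gives the Airy kernel.

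For $x,y\ge x_0$ the kernels are bounded by $Ce^{Lx-2Ly}$. By Hadamard's inequality the $d$-point correlation functions are at most $C^dd^{d/2}\prod_ie^{-Lx_i}$. So the numbers $\mathcal N'(x)$ of points above $x$ converge, jointly in law and in expectation, to those of the limiting determinantal process. This process has a largest point. It has infinitely many points, because deleting all $s$ rows lowers the eigenvalues and yields the Airy process. Its ordered points have joint densities, because its correlation measures do.

\smallskip
\noindent\emph{Step 3: restoring them.} Let $\mathcal N(x)=\#\{j:\hat\lambda_j>x\}$ and $H(\zeta)=\Phi(\zeta)e^{-x\zeta}/\prod_{j\le s}(\omega_j-\zeta)$. Integrating $K_n(y,y)$ over $y>x$ gives
\[
\E\mathcal N(x)=-\frac1{(2\pi i)^2}\oint d\zeta\oint d\eta\,\frac{H(\zeta)}{H(\eta)(\eta-\zeta)^2}.
\]
Split $\Gamma$ into $\Gamma_1$ and a loop $\Gamma_0$ around $\omega_1,\dots,\omega_\ell$, and enlarge $\Theta$ to $\Theta_1$. The residue at $\eta=\zeta$ contributes $-(2\pi i)^{-1}\oint_{\Gamma_0}H'/H=\ell$. By Step 1, the integral over $\Gamma_1\times\Theta_1$ is $\E\mathcal N'(x)+o(1)$.

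In the remaining integral, replace $\Gamma_0$ by the boundary of the union of the unit discs centered at $\omega_1,\dots,\omega_\ell$. The function $g=e^{\varphi-\varphi(\xi)}$ is analytic on $|z|\le\xi$. By \eqref{phase}, $|g'(z)|\le C|z-\xi|^2$ there, and $0\le g(u)\le1-c(\xi-u)^3$ for $0\le u\le\xi$. Since these $\omega_j$ tend to $-\infty$, we get $|\Phi(\zeta)|\le Ce^{-c|\zeta|^3}$ on $\Gamma_0$. The rational factors are bounded as before. So the integral over $\Gamma_0\times\Theta_1$ tends to $0$.

Thus $\E[\ell+\mathcal N'(x)-\mathcal N(x)]\to0$. By interlacing, this variable is a nonnegative integer. Hence $\mathcal N(x)=\ell+\mathcal N'(x)$ with probability tending to $1$, which proves the lemma for Gaussian columns.

\smallskip
\noindent\emph{Step 4: deterministic signals.} By unitary invariance of $\G$, we may take $\M=[\sqrt n\A,0]$ with $\A$ of size $p\times s$. For a Hermitian $s\times s$ matrix $E$, put $K=\I+E/\sqrt n$ and $\Y_E=[\sqrt n\A K^{1/2},0]+\Psi^{1/2}\G$. Fix an event $\{\hat\lambda_i>x_i,\ i\le d\}$. Let $\Pi_n(E)$ be its probability for $\Y_E$, with $\Pi_n(E)=0$ if $K$ is not positive definite. Let $\Pi$ be its limiting probability for Gaussian columns. We must show that $\Pi_n(0)\to\Pi$.

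Fix $E_0$, and let $\mathsf F$ have $n$ independent complex Gaussian columns of covariance $\I+E_0/\sqrt n$. The columns of $\A\mathsf F+\Psi^{1/2}\G$ have covariance eigenvalues $\tau_j(1+O(n^{-1/2}))$, so the limits of the $\omega_j$ are unchanged. Given $\mathsf F$, the spectrum is distributed as that of $\Y_E$ with $K=\mathsf F\mathsf F^*/n$. By the explicit Wishart density and Scheff\'e's lemma, the density of this $E$ converges in $L^1$ to the Gaussian density proportional to $e^{-\tr(E-E_0)^2/2}$. Therefore $\int(\Pi_n-\Pi)g\to0$ for every translate $g$ of a Gaussian density. These translates span a dense subspace of $L^1$, so the same holds for all $g\in L^1$.

Now compare $\Y_E$ with $\Y_0\diag(K^{1/2},\I)$. They have the same mean, and the Kullback--Leibler divergence of the second from the first is $p(\tr K-s-\log\det K)\le C\|E\|^2$ for $\|E\|\le1$. The singular values of the second increase with $K$. Pinsker's inequality gives
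\[
\Pi_n(-E)-C\|E\|\le\Pi_n(0)\le\Pi_n(E)+C\|E\|\qquad(0\le E\le\I).
\]
Average over $\{0\le E\le t\I\}$, let $n\to\infty$, and then let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{asym}]
By conditioning, it suffices to consider an arbitrary sequence of deterministic signals. Passing to a subsequence, assume that $\omega_1,\dots,\omega_s$ converge and that $q_-$ and $q_+$ are constant.

\smallskip
\noindent\emph{Case of $\omega_{k+1}\to+\infty$.} Then $\ell\le k$, and by Lemma~\ref{edge}, $R_k$ converges in law to some $R$ without atoms. Consider a second sequence of models with $p=n$, $\Psi=\I$ and signals of rank at most $k$. Here $\xi=1/2$, and $\tau_1\ge\dots\ge\tau_k\ge1$ are at our disposal, so we can give the $\omega_j$ the same limits. Then $R_k$ converges to the same $R$. For these models Theorem~\ref{finite} applies, and $\tilde R_k$ converges to $R_k^\infty$. Hence $\PP(R>c)\le\PP(R_k^\infty>c)$ for all $c$. Distribution functions converge uniformly to a continuous limit, so in the original models $\limsup\PP(R_k>c_k)\le\gamma$. If $\ell=k$, then $R$ has the law of $R_k^\infty$ and the limit is $\gamma$.

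\smallskip
\noindent\emph{Case of $k<\ell$.} By Lemma~\ref{edge}, $n^{2/3}\delta_\ell\to\infty$ in probability, while $n^{2/3}\delta_{\ell+1}$ is tight. So $R_k\ge\delta_\ell/\delta_{\ell+1}\to\infty$. The $c_k$ are bounded, hence $\PP(R_k>c_k)\to1$.

\smallskip
\noindent\emph{Conclusion.} If $\rank\M\le k$, then $\tau_{k+1}\le\psi_1$ and the first case applies. Signals with $\tau_k\to\infty$ have $\ell=k$. This proves the first assertion. For the second, $q_-\le\ell$ gives $\PP(\hat q<q_-)\to0$. If $q_+=s$, then $\hat q\le q_+$ always. Otherwise $\omega_{q_++1}\to+\infty$, and $\PP(\hat q>q_+)\le\PP(R_{q_+}>c_{q_+})\le\gamma+o(1)$.
\end{proof}

\section{Proof of Proposition~\ref{real}}

Assume $\sigma=1$ and $p\le n$, and first let $k=1$. By conditioning and rotation, $\M$ is deterministic and only its first row $a$ can be nonzero. Let $\Y_t$ be $\Y$ with its first row multiplied by $e^t$, $t\ge0$. Its singular values satisfy $\dot x_i=x_iu_i^2$, where $u_i$ is the first coordinate of the $i$th left singular vector.

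The density of $\Y_t$ with respect to the standard Gaussian law is proportional to $\exp\big(e^{-t}\langle a,y\rangle+(1-e^{-2t})|y|^2/2\big)$, where $y$ is the first row. Averaging over right rotations does not affect the law of $(x,u)$. It turns this density into $g_t(|y|^2)$, where $g_t$ is entire with nonnegative Taylor coefficients. As $|y|^2=\sum_jx_j^2u_j^2$, the law of $x(t)$ solves the continuity equation with velocity
\[
v_i(x)=x_i\,\frac{\E\big[u_i^2\,g_t(\sum_jx_j^2u_j^2)\big]}{\E\, g_t(\sum_jx_j^2u_j^2)},
\]
where $u$ is now uniform on the sphere. This field is smooth and $|v|\le|x|$.

Replacing $u$ by a Gaussian vector shows that $\E[u_i^2(\sum_jx_j^2u_j^2)^l]$ is a positive constant times the coefficient of $z^l$ in
\[
(1-zx_i^2)^{-1}\prod_j(1-zx_j^2)^{-1/2}.
\]
Hence $v_i=\sum_lc_lx_i^{2l+1}$, with coefficients $c_l\ge0$ that depend on $(t,x)$ but not on $i$. So $v$ is convex at $x$, and \eqref{flow} orders the laws of $x(0)$ and $x(t)$.

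The order survives the deletion of the first coordinate. As $t\to\infty$, $(x_2(t),\dots,x_p(t))$ converges to the singular values of the last $p-1$ rows of $\Y$ projected orthogonally to the first row. This is a standard Gaussian matrix of size $(p-1)\times(n-1)$, which proves the case $k=1$. For larger $k$, apply that case $k-1$ more times with a zero signal, and use the transitivity of $\preceq$ on $\mathbb W$. \qed

\end{document}
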